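# The largest gain of space–time direct solvers over time–marching schemes on $h$-refined grids towards moving singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways of resolving a compact singular set that is carried by a bi-Lipschitz flow. The first factorizes one isotropically refined space–time mesh with smallest element size $1/K$. The second factorizes each of its $K$ cross-sections. In both cases we count the operations of classical Gaussian elimination on a symmetric sparsity pattern, with the best ordering and a fixed polynomial order. We determine the largest factor by which the space–time formulation can be cheaper. Up to powers of $\log K$, it is $K^{3/8}$ in two spatial dimensions, $K^{3/5}$ in three, and $K^{n(2n-3)/(2n^2-3)}$ in dimension $n\ge3$. It is attained by explicit finite clouds of point singularities, which depend on $K$. We also express the optimal space–time cost, up to a factor $O(\log^3K)$, through weighted separators of a single spatial mesh.

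## 1. Introduction

A time-dependent problem with a moving singularity can be discretized on one adaptive space–time mesh, or step by step on a sequence of spatial meshes. Skotniczny, Paszyńska, Rojas and Paszyński [1] compared the direct solver costs of the two approaches for $r$ refinement levels and $K=2^r$ time steps. Their estimates favour time marching by a factor $K$ for a moving edge, and by $K^2$ for a moving face. Only for a moving point does the space–time formulation win, and then by the small factor $r$.

That factor comes from counting unknowns: time marching revisits the coarse elements at every step. For no moving singularity does this count give more than $O(r)$, see (2) below. It is therefore natural to ask whether the gain of a space–time direct solver can ever be more than logarithmic, and how large it can be.

We answer this question for arbitrary compact sets carried by bi-Lipschitz flows, in the cost model of [1]. Our findings are the following.

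- Up to a factor $O(r^3)$, the optimal space–time cost is given by a formula that involves only the initial spatial mesh (Theorem 1).
- In spatial dimension $n\ge2$, the ratio of the time–marching cost to the space–time cost lies between constant multiples of $K^{-2}$ and $r^4K^{\gamma_n}$. Here $\gamma_2=3/8$, and $\gamma_n=n(2n-3)/(2n^2-3)$ for $n\ge3$ (Theorem 2).
- For every $r$, an explicit finite set of points attains $K^{\gamma_n}$ up to a power of $r$ (Theorem 3). On this set the space–time solver has nearly linear cost.

Section 2 fixes the model and reduces a moving singularity to a stationary one. Section 3 states the results, and Section 4 concludes. Appendices A, B and C prove Theorems 1, 2 and 3.

## 2. Preliminaries

### 2.1. Earlier complexity results and assumptions

Nested dissection goes back to George [3] and to Lipton, Rose and Tarjan [4]. Meshes refined towards points, edges and faces were analyzed in [2], and [1] extends that analysis to higher dimensions. For explicit schemes, the saving from local time steps was quantified by Dursi and Zingale [11] and by Hyman [12]. That saving is again a ratio of cell counts. We know of no earlier polynomial gain for direct solvers in the model of [1], and no earlier sharp bound over all singular sets.

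We borrow three ideas. Lemma A.2 is a form of the analysis of nested dissection for bounded degree graphs by Gilbert and Tarjan [5] and by Agrawal, Klein and Ravi [6]. Lemma A.1 is a weighted variant of an argument of Hickingbotham and Wood [9] for graph products. Our extremal set starts from the Cantor crossbar of Sidiropoulos, Singhal and Sridhar [10], into which we cut staggered notches.

As in [1], the sparsity pattern is symmetric, cancellation is ignored, the polynomial order is fixed, and time marching performs one factorization per step.

Distances are measured in the maximum norm. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $n$ and on the constants $\kappa,\Lambda$ introduced below. The symbol $\preceq$ also hides a power of $r$, whose exponent depends only on $n$.

### 2.2. Meshes refined towards a singularity

Let $r\ge1$ and $K=2^r$. A *mesh* is a subdivision of the unit cube into closed dyadic cubes $e$ with sides $h(e)\ge1/K$. It is *adapted* to a nonempty compact set $S$ if

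$$\kappa^{-1}\rho(x)\le h(e)\le\kappa\rho(x)\quad\text{for all }x\in e,\qquad \rho(x)=\max\{1/K,\operatorname{dist}(x,S)\}. \tag{1}$$

The coarsest 1-irregular mesh whose elements on $S$ have side $1/K$ is adapted. Indeed, $h\le2\rho$ because the elements touching $e$ cover its $h(e)/2$-neighbourhood. Also $h\ge\rho/4$, because this mesh is no finer than the 1-irregular mesh obtained by splitting, down to side $1/K$, every cube that is closer to $S$ than its own side.

We identify a mesh with the graph in which two elements are adjacent if they share part of a face of codimension one. By (1), this graph has bounded degree. The elements that meet a connected set induce a connected subgraph.

### 2.3. Cost of sparse Gaussian elimination

Given an ordering of a graph $H$, the *front* of a vertex $v$ consists of $v$ and the later vertices that can be reached from $v$ through earlier ones. Let $f_v$ be its size. Eliminating $v$ takes on the order of $f_v^2$ operations, so we define

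$$T(H)=\min_{\text{orderings}}\ \sum_v f_v^2 .$$

**Lemma 1.**

(a) $T(H)\ge|H|$, and $T(H)\ge\sum_iT(H_i)$ for vertex-disjoint subgraphs $H_i$.

(b) Assign to each vertex of $H$ a nonempty connected vertex set of a graph $H'$. Suppose that adjacent vertices receive sets that intersect or are joined by an edge, and that each vertex of $H'$ lies in at most $c$ sets. Then $T(H)\le3c^3\,T(H')$.

(c) For any nonnegative masses on the vertices, there is a set $Z$ with $|Z|^3\le3T(H)$ such that each component of $H-Z$ has at most half of the total mass.

*Proof.* Part (a) holds because restricting an ordering to a subgraph can only shrink fronts.

For the rest we use standard facts on tree decompositions [13]. Let $\tau(H)$ be the minimum, over tree decompositions, of the number of ordered triples of vertices that lie in a common bag, repetitions allowed. The fronts of an ordering are the bags of a tree decomposition. The triples whose earliest vertex is $v$ number $f_v^3-(f_v-1)^3\in[f_v^2,3f_v^2]$. Conversely, turning the bags of a decomposition into cliques gives a chordal supergraph. Its cliques lie in bags, and it has an ordering without fill. Hence $T\le\tau\le3T$.

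For (b), take a decomposition of $H'$ and put each vertex of $H$ in every bag that meets its set. This is a decomposition of $H$, and each triple of $H'$ gives rise to at most $c^3$ triples of $H$. For (c), some bag of any tree decomposition is such a separator. ∎

Part (b) also justifies working with elements instead of basis functions. Suppose that supports are connected unions of boundedly many elements, that each element lies in boundedly many supports, and that adjacent elements lie in a common support. Assign to each function its support, and to each element the functions supported on it. Then the element graph and the overlap graph of the basis have comparable costs.

### 2.4. Moving singularities

Let $F\subset[0,1]^n$ be nonempty and compact. A *motion* is a $\Lambda$-bi-Lipschitz homeomorphism $\Phi(x,t)=(\varphi_t(x),t)$ of $[0,1]^{n+1}$ with $\varphi_0=\mathrm{id}$. The flow of a Lipschitz velocity field that vanishes on the boundary is an example.

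Let $M$ be any mesh adapted to $\Phi(F\times[0,1])$, and let $M_i$ be its cross-section at time $(i-\frac12)/K$. The two costs and the *gain* are

$$T_{\rm st}=T(M),\qquad T_{\rm tm}=\sum_{i=1}^KT(M_i),\qquad \mathcal R=T_{\rm tm}/T_{\rm st}.$$

We use two reference meshes. The spatial mesh $G$ is obtained by splitting every cube with $h(e)>1/K$ and $\operatorname{dist}(e,F)<n\,h(e)$. It is adapted to $F$, with a constant depending on $n$. The space–time mesh $X$ consists of the cubes $e\times J$, where $e\in G$ and $J$ is a dyadic interval of length $h(e)$.

The elements of $X$ over $e$ form a path, the *column* of $e$. Its number of elements, $w(e)=1/h(e)$, is the *weight* of $e$. We write $w(Z)=\sum_{e\in Z}w(e)$.

**Lemma 2.** $T_{\rm st}\asymp T(X)$ and $T_{\rm tm}\asymp K\,T(G)$. Moreover, if $m$ dyadic cubes of side $1/K$ meet $F$, then

$$|G|\lesssim rm,\qquad |X|\asymp Km. \tag{2}$$

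*Proof.* The distance from $\Phi(x,t)$ to $\Phi(F\times[0,1])$ is comparable to $\operatorname{dist}(x,F)$. By (1), the image of an element of $X$ therefore meets only elements of $M$ of comparable size, and so only boundedly many. The same holds for $\Phi^{-1}$. Apply Lemma 1(b) in both directions, assigning to an element the elements that meet its image. The same argument with $\varphi_t$ gives $T(M_i)\asymp T(G)$.

Elements of side $h$ lie within $O(h)$ of $F$, so $G$ has $O(m)$ elements of each side. The elements that meet $F$ have side $\asymp1/K$, and there are $\asymp m$ of them. This gives (2). ∎

## 3. Complexities of the two approaches for arbitrary singularities

### 3.1. The space–time cost in terms of one spatial mesh

Let $\emptyset\ne U\subset A\subset G$. A set $Z\subset A$ is *balanced for $U$* if no component of $G[A\setminus Z]$ contains more than $\frac34|U|$ elements of $U$. Let $s(A,U)$ be the least weight of such a set, and put $s(A)=s(A,A)$. Define

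$$\Psi=\max\ \sum_i s(A_i)\,\min\{s(A_i),|A_i|\}^2,$$

where the maximum is over families of disjoint nonempty sets $A_i\subset G$. The two terms of the minimum are the sizes of a cut in space and of a cut in time.

**Theorem 1.** For every $F$ and every motion, $\ \Psi\lesssim T_{\rm st}\lesssim r^3\Psi$.

### 3.2. The range of the gain

For $n\ge2$ put

$$\alpha=\begin{cases}14/3,&n=2,\\ 3+3/n,&n\ge3,\end{cases}\qquad \nu=\frac n{n-1},\qquad \gamma_n=\frac{3-\nu}{\alpha-\nu}.$$

Thus $\gamma_2=3/8$, and $\gamma_n=n(2n-3)/(2n^2-3)$ for $n\ge3$.

**Theorem 2.** Let $n\ge2$. For every $F$ and every motion,

$$K^{-2}\lesssim\mathcal R\lesssim r^4K^{\gamma_n}.$$

Uniform grids attain the lower bound, by the classical estimates $T(G)\asymp K^{3(n-1)}$ and $T(X)\asymp K^{3n}$. The next theorem shows that the upper exponent is also exact.

**Theorem 3.** Let $n\ge2$. For every $r$ there is a finite set $F$ such that, for every motion,

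$$\mathcal R\succeq K^{\gamma_n}\qquad\text{and}\qquad T_{\rm st}\preceq|M| .$$

Table 1 lists the two cases considered in [1].

| Space–time mesh | Largest gain in [1] | Largest gain over all $F$ | Points in the extremal set | Its $T_{\rm st}$ | Its $T_{\rm tm}$ |
|---|---|---|---|---|---|
| 3D ($n=2$) | $r$ | $K^{3/8}$ | $K^{3/4}$ | $K^{7/4}$ | $K^{17/8}$ |
| 4D ($n=3$) | $r$ | $K^{3/5}$ | $K^{3/5}$ | $K^{8/5}$ | $K^{11/5}$ |

*Table 1. The last four columns are exact up to powers of $r$.*

The gain arises when the expensive part of a spatial factorization lies in elements much coarser than the time step. Time marching pays for that part $K$ times. A regular lattice of about $\sqrt K$ points already gives $\mathcal R\succeq K^{1-3/(2n)}$ (Appendix C.4). The extremal set goes further. All its balanced separators contain many elements, but well-chosen ones consist of large elements, whose columns are short.

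For $n=1$ the graph $G$ is a path, and (2) gives $\mathcal R\lesssim r$. Polynomial gains therefore begin in two spatial dimensions.

## 4. Conclusions

For singularities carried by bi-Lipschitz flows, a space–time direct solver can be polynomially cheaper than time marching, and $\gamma_n$ is the exact exponent of the largest gain. The upper bound holds for all compact sets. It rests on lower bounds for the space–time cost that are valid for every ordering.

The results are asymptotic operation counts in the model of Section 2. They do not cover reuse of factorizations, local time stepping or anisotropic elements. The extremal set depends on $r$, and we have not determined the exact power of $r$.

## Appendix A. Complexity of the space–time solver

### A.1. Lower bound

For a dyadic interval $I$, let $X[A,I]$ be the subgraph of $X$ induced by the elements $e\times J$ with $e\in A$ and $J\subset I$. Write $X[A]$ when $I=[0,1]$.

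**Lemma A.1.** If all elements of $A$ have side at most $|I|$ and $\emptyset\neq U\subset A$, then

$$T(X[A,I])\gtrsim\min\{|I|\,s(A,U),\ |U|\}^3 .$$

*Proof.* Give total mass one to each column of $X[A,I]$ over $U$, and take the set $Z$ from Lemma 1(c). Suppose that $|Z|<\min\{|I|s(A,U),|U|/4\}$.

For a non-dyadic $t\in I$, let $Z_t$ consist of those $e\in A$ whose column element at time $t$ belongs to $Z$. The average of $w(Z_t)$ over $I$ is $|Z|/|I|$, so $w(Z_t)<s(A,U)$ for some $t$. For this $t$, a component of $G[A\setminus Z_t]$ contains more than $\frac34|U|$ elements of $U$.

Fewer than $|U|/4$ columns meet $Z$. Hence more than $|U|/2$ columns over $U$ avoid $Z$ and are connected to each other at time $t$. This contradicts the choice of $Z$. ∎

### A.2. Upper bound

A *dissection* of a graph is a rooted tree of vertex sets $A$, each with a separator $Z_A\subset A$. The root is the whole vertex set. The children of $A$ partition $A\setminus Z_A$, and no edge joins two different children. The *depth* is the number of levels.

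**Lemma A.2.** If a bounded degree graph $H$ has a dissection of depth $D$, then $T(H)\lesssim D^2\sum_A|Z_A|^3$.

*Proof.* Eliminate the separators in post-order, and put $\Sigma=\sum_A|Z_A|^3$. Let $\partial A$ be the set of outside neighbours of $A$. It lies in the separators of the ancestors of $A$. The front of a vertex of $Z_A$ is therefore contained in $Z_A\cup\partial A$, whose size we call $f_A$.

Fix a node $B$ and $i\ge1$. The nodes $A$ that are $i$ levels below $B$ are disjoint. The numbers $|\partial A\cap Z_B|$ thus have sum $O(|Z_B|)$, and each is at most $|Z_B|$. Their cubes have sum $O(|Z_B|^3)$.

Summing over $B$ and applying Minkowski's inequality over $i$ gives $(\sum_Af_A^3)^{1/3}\lesssim D\,\Sigma^{1/3}$. By Hölder's inequality, $T(H)\le\sum_A|Z_A|f_A^2\lesssim D^2\Sigma$. ∎

**Lemma A.3.** For every dissection of $G$ of depth $O(r)$,

$$T(X)\lesssim r^2\sum_Aw(Z_A)\min\{w(Z_A),|A|\}^2 .$$

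*Proof.* We construct a dissection of $X$. Let $V(A,I)$ consist of the elements $e\times J$ with $e\in A$ and $J\subset I$ such that $J$ contains no endpoint of $I$ other than $0$ or $1$. Start from $V(G,[0,1])=X$. At the node $V(A,I)$, write $w=w(Z_A)$ and proceed as follows.

1. If $|I|w>|A|$, cut in time. Remove the at most $2|A|$ members whose interval contains the midpoint of $I$. The children are $V(A,I')$ for the two halves $I'$ of $I$.
2. Otherwise, cut in space. Remove the at most $|I|w$ members over $Z_A$. The children are $V(A',I)$ for the children $A'$ of $A$.

Since $w\le K|A|$, a time cut requires $|I|>1/K$. The depth is therefore $O(r)$.

Fix $A$. The intervals on which it is cut in space have disjoint interiors, and each of these cuts has size at most $|I|w\le\min\{w,|A|\}$. Their cubed sizes sum to at most $w\min\{w,|A|\}^2$. Time cuts occur only if $w>|A|$. There are then fewer than $2w/|A|$ of them, and their cubed sizes sum to at most $16w|A|^2$. Lemma A.2 completes the proof. ∎

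### A.3. Proof of Theorem 1

By Lemma 2 it suffices to estimate $T(X)$. Dissect $G$ by balanced separators of least weight, taking the components as children. The depth is $O(\log|G|)=O(r)$. Each level contributes at most $\Psi$ to the sum in Lemma A.3, so $T(X)\lesssim r^3\Psi$.

For the lower bound, by Lemma 1(a) it suffices to prove $T(X[A])\gtrsim s\min\{s,|A|\}^2$, where $s=s(A)$. If $s\le4|A|$, this follows from Lemma A.1.

Otherwise choose a dyadic length $\eta$ with $2|A|/s\le\eta<4|A|/s$, and let $A'=\{e\in A:h(e)\le\eta\}$. Then $w(A\setminus A')\le|A|/\eta\le s/2$. So $A\setminus A'$ is not balanced for $A$, which forces $|A'|>\frac34|A|$. Adding $A\setminus A'$ to a balanced separator of $A'$ gives one of $A$, so $s(A')\ge s/2$.

By Lemma A.1, each of the $1/\eta$ disjoint graphs $X[A',I]$ with $|I|=\eta$ costs $\gtrsim|A|^3$. Their total cost is $\gtrsim s|A|^2$. ∎

## Appendix B. Bounds on the gain for arbitrary singularities

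### B.1. Separators of the spatial mesh

Let $z(A)$ be the least *cardinality* of a subset of $A$ that is balanced for $A$. We use two published theorems.

- **Miller, Teng, Thurston and Vavasis [7].** Take $N$ balls in $\mathbb R^n$ such that no point is interior to more than $k$ of them. One can remove $O(k^{1/n}N^{1-1/n})$ balls and split the rest into two families of at most $\frac{n+1}{n+2}N$ balls each, so that no ball of one family meets a ball of the other.
- **Robertson, Seymour and Thomas [8].** A planar graph of treewidth at least $6g$ has a $g\times g$ grid minor.

By the definition of $G$, we have $\rho\asymp h(e)$ throughout the Euclidean ball circumscribed about an element $e$. These balls therefore have bounded overlap. A bounded number of applications of the first theorem gives

$$z(A)^{\nu}\lesssim|A| . \tag{3}$$

We also need a relation between cardinality and weight. If the elements of $Z$ have total volume at most $v$, Hölder's inequality gives $|Z|\le(\sum h^n)^{1/(n+1)}(\sum h^{-1})^{n/(n+1)}$. Hence

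$$w(Z)\ge|Z|^{1+1/n}\,v^{-1/n}. \tag{4}$$

**Lemma B.1.** For $n\ge2$ and every nonempty $A\subset G$, we have $T(X[A])\gtrsim z(A)^\alpha$.

*Proof.* Write $z=z(A)$. We may assume that $z$ exceeds a large constant.

Let $n\ge3$. By (4) with $v=1$, we have $s(A)\ge z^{1+1/n}$. By (3), $|A|\gtrsim z^\nu\ge z^{1+1/n}$. Lemma A.1 gives $T(X[A])\gtrsim z^{3+3/n}$.

Let $n=2$. The graph $G[A]$ is planar and has treewidth at least $z-1$. So it has a $g\times g$ grid minor with $g\gtrsim z$. Put $y=\lceil g^{2/3}\rceil$. The grid contains $\gtrsim g^{2/3}$ disjoint $y\times y$ subgrids. For at least half of them, the union $A'$ of the branch sets has area $O(g^{-2/3})$.

For such a subgrid, let $U$ contain one element from each branch set, so that $|U|\ge g^{4/3}$. A set of fewer than $y/4$ elements misses more than $3y/4$ grid rows and at least one grid column. It is then not balanced for $U$. By (4),

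$$s(A',U)\gtrsim y^{3/2}g^{1/3}\ge g^{4/3}.$$

Lemma A.1 gives $T(X[A'])\gtrsim g^4$. Summing over the subgrids gives $T(X[A])\gtrsim g^{14/3}$. ∎

### B.2. Proof of Theorem 2

Assign to $e\times J$ the set $\{e\}$. Lemma 1(b) gives $T(X)\le3K^3T(G)$, and hence $\mathcal R\gtrsim K^{-2}$.

For the upper bound, dissect $G$ by balanced separators of least cardinality. The depth is $O(r)$. By Lemma A.2, some level consists of disjoint sets $A_i$ with

$$T(G)\lesssim r^3\sum_iz_i^3,\qquad z_i=z(A_i).$$

Lemma B.1 and Lemma 1(a) give $\sum_iz_i^\alpha\lesssim T(X)$. By (3) and (2),

$$\sum_iz_i^\nu\lesssim|G|\lesssim\frac rK|X|\le\frac rK\,T(X).$$

Since $3=\gamma_n\alpha+(1-\gamma_n)\nu$, Hölder's inequality yields $\sum_iz_i^3\lesssim(r/K)^{1-\gamma_n}T(X)$. Therefore $\mathcal R\asymp K\,T(G)/T(X)\lesssim r^4K^{\gamma_n}$. ∎

## Appendix C. Complexity for an extremal cloud of point singularities

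### C.1. Structure of the singularity

Let $L=2^\ell\le K$ with $\ell\ge1$. In this appendix we rescale the spatial domain to $[0,2L]^n$, so an element of side $h$ has weight $2L/h$. By (1), an element within distance $O(1)$ of $F$ has side $O(1)$.

For $0\le j<\ell$ define

$$g_j=\lceil2^j/\ell\rceil,\qquad C_0=\{0\},\qquad\delta_j=\max C_j+g_j,\qquad C_{j+1}=C_j\cup(C_j+\delta_j).$$

Then $\max C_j=\sum_{i<j}2^{j-i-1}g_i\le\frac32 2^j$ and $\delta_j\le3\cdot2^j$. The set $C=C_\ell$ consists of the $L$ integers $\sum_j\varepsilon_j\delta_j$ with *digits* $\varepsilon_j\in\{0,1\}$.

The set $C$ is a union of $2^{\ell-j}$ consecutive translates of $C_j$, the *blocks of order $j$*. The open interval between the two halves of a block of order $j+1$ is a *gap of order $j$*, and has length $g_j$. Two points of $C$ that differ in digit $k$ are at distance at least $g_k$.

A *line* of direction $a\in\{1,\dots,n\}$ is a segment on which $x_a$ runs through $[0,\max C]$ and the other coordinates form a fixed vector $u=(u_1,\dots,u_{n-1})\in C^{n-1}$. Wherever a line crosses a gap $(p,p+g_j)$ of order $j$, we cut a *notch* from it. With $k=\lfloor j/n\rfloor$, the notch is the open interval

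$$\text{of length }\frac{2^k}{10\ell}\text{ centred at }p+\theta g_j,\qquad\theta=\begin{cases}1/3&\text{if digit $k$ of $u_1$ is }0,\\2/3&\text{otherwise.}\end{cases}$$

Its length is at most $g_j/10$.

Let $F$ be the set of integer points that lie on lines and outside notches. Then $C^n\subset F$ and $|F|\asymp L^n$.

### C.2. Time complexity of one time step

**Lemma C.1.** $T(G)\gtrsim\ell^{-6}L^{3(n-1)}$.

*Proof.* We replace each line by a curve that avoids the notches. Consider its crossing of a gap $(p,p+g_j)$, with $k$ and $\theta$ as above. Its *partner* is the line obtained by flipping digit $k$ of $u_1$. The partner is at distance $\delta_k$ and has the other value of $\theta$.

The digits $0,\dots,k$ of all coordinates of $u$ encode an integer $i$ with $0\le i<2^{(k+1)(n-1)}$. Put

$$\sigma=\tfrac1{10}\bigl(1+i\,2^{-(k+1)(n-1)}\bigr)\in[\tfrac1{10},\tfrac15).$$

At $x_a=p+(\theta-\sigma)g_j$ the curve crosses to the partner along a straight *rung*. It follows the partner up to $x_a=p+(\theta+\sigma)g_j$ and returns along a second rung. Since $\frac1{20}<\sigma<\frac13-\frac1{20}$, it avoids both notches. It still passes through all points of $C^n$ on its own line.

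We claim that every element meets $O(\ell^2)$ curves. Outside its rungs, a curve stays within distance $1$ of $F$, where elements have side $O(1)$. Each unit segment of a line is used by at most two curves. So these parts contribute $O(1)$ curves per element.

A rung in a gap of order $j$ stays within $O(2^k)$ of $F$. The rungs of order $j$ that meet a given element therefore lie in a cube of side $O(2^k)$. Sort them by the direction of their line, by the blocks of order $k+1$ containing the coordinates of $u$, by $\theta$, and by whether they are first or second rungs. This gives $O(1)$ classes. Within a class, the $x_a$-coordinates of distinct rungs differ by at least

$$\tfrac1{10}\,g_j\,2^{-(k+1)(n-1)}\gtrsim2^{j-k(n-1)}/\ell\ge2^k/\ell .$$

So an element meets $O(\ell)$ rungs of each order, which proves the claim.

Now place a unit mass for each point of $C^n$ on an element containing it, and take $Z$ from Lemma 1(c). Choose $x,x'\in C^n$ independently and uniformly, and change $x$ into $x'$ one coordinate at a time. Step $a$ uses a uniformly distributed line among the $L^{n-1}$ lines of direction $a$.

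If the elements of $Z$ met fewer than $L^{n-1}/2$ curves, the $n$ corresponding curves would avoid them with probability greater than $1/2$. Some component of $G-Z$ would then have more than half of the mass. Hence $|Z|\gtrsim L^{n-1}/\ell^2$, and Lemma 1(c) gives the result. ∎

### C.3. Time complexity of the space–time solver

**Lemma C.2.** $T(X)\preceq KL^n+L^{(n-1)\alpha}$.

*Proof.* **From a partition of $F$ to a dissection of $G$.** For each element $e$, choose a nearest point $\pi(e)\in F$. It is within $O(h(e))$ of $e$. So each point is chosen by $O(r)$ elements, of total weight $O(K)$.

Suppose we have a binary partition tree of $F$ of depth $O(\ell)$, whose leaves are single points. Put $A_F=G$. If $P$ splits into $P'$ and $P''$, let $Z_P$ consist of the $e\in A_P$ with $\pi(e)\in P'$ that have a neighbour $e'\in A_P$ with $\pi(e')\in P''$. Distribute $A_P\setminus Z_P$ between $A_{P'}$ and $A_{P''}$ according to $\pi$. At a leaf put $Z_P=A_P$. This is a dissection of $G$, and $|A_P|\lesssim r|P|$.

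Adjacent elements have comparable sides. For a suitable constant $c_0$, we therefore have

$$w(Z_P)\lesssim W(P):=\sum_h\frac Lh\,N_h .$$

Here $h$ runs over powers of two, and $N_h$ is the least number of cubes of side $h$ that cover $\{x\in P':\operatorname{dist}(x,P'')\le c_0h\}$. Lemma A.3 gives

$$T(X)\preceq K|F|+\sum_{P\text{ not a leaf}}Q(P),\qquad Q(P)=W(P)\min\{W(P),|P|\}^2. \tag{5}$$

It remains to construct a tree in which each level contributes $\preceq L^{(n-1)\alpha}$.

**First stage: cuts through the notches.** Define $\psi:F\to C^n$ as follows. It fixes $C^n$. It moves a point lying in a gap along its line to the end of that gap on its own side of the notch.

The nodes of the first stage are the sets $P=\psi^{-1}(B_1\times\dots\times B_n)$, where the $B_a$ are blocks. Start with all $B_a=C$. Halve the blocks cyclically in $a$ until all have order $j_*=\lceil\ell/(n+1)\rceil$.

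Consider a level at which $B_a$ is split across a gap $\Gamma$ of order $j\ge j_*$. Put $y=2^j$ and $k=\lfloor j/n\rfloor$. For a node $P$ of this level, let $Y\ge y$ be the least power of two that bounds the lengths of the gaps adjoining $B_1,\dots,B_n$ from outside. Then

$$L^{1/(n+1)}\le y\le Y\le L.$$

The set $P$ lies in $n$ boxes, each with one side $O(Y)$ and the other sides $O(y)$. Thus $|P|\lesssim Yy^{n-1}$. There are $O(L/Y)$ gaps longer than $Y/2$, so the level has

$$O\bigl(L^n/(Yy^{n-1})\bigr) \tag{6}$$

nodes with a given $Y$. This also holds, trivially, for $Y=y$.

Let $x'\in P'$ and $x''\in P''$. There are two cases.

- At least one of $x'_a,x''_a$ lies outside $\Gamma$. Then the points are at distance at least $g_j/3\ge y/(3\ell)$.
- Both lie in $\Gamma$. Then both points belong to $\Gamma\times\prod_{b\ne a}B_b$, which has diameter $O(y)$. If their lines have the same $\theta$, their $a$-coordinates lie on opposite sides of the same notch interval. Otherwise their coordinates $u_1$ differ in digit $k$. Either way the distance is at least $2^k/(10\ell)\gtrsim y^{1/n}/\ell$.

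Consequently, for a small constant $c_1>0$:

- $N_h=0$ for $h<c_1y^{1/n}/\ell$;
- $N_h\lesssim(y/h)^n$ for $h<c_1y/\ell$;
- $N_h\lesssim\ell^nY/y$ for all larger $h$, by covering all of $P$.

Summing the geometric series gives

$$W(P)\preceq L\bigl(y^{\,n-1-1/n}+Yy^{-2}\bigr). \tag{7}$$

For $n=2$ we use $Q\le W^{8/3}|P|^{1/3}$. By (6) and (7), the nodes with a given $Y$ contribute

$$\preceq\frac{L^2}{Yy}\,L^{8/3}\bigl(y^{4/3}+Y^{8/3}y^{-16/3}\bigr)(Yy)^{1/3}=L^{14/3}\Bigl((y/Y)^{2/3}+Y^2y^{-6}\Bigr)\le2L^{14/3},$$

because $y\le Y\le L\le y^3$.

For $n\ge3$ we use $Q\le W^3$. These nodes then contribute

$$\preceq L^{n+3}\bigl(y^{\,2n-3-3/n}+Y^2y^{-n-5}\bigr)\le L^{3n-3/n}+L^{\,n+4-4/(n+1)} .$$

Here $3n-3/n=(n-1)\alpha$. Moreover,

$$n+4-\frac4{n+1}\le(n-1)\alpha\qquad\text{for all }n\ge2, \tag{8}$$

with equality for $n=2$. For $n\ge3$, this follows from $n+4\le3n-1$. Since $Y$ takes $O(\ell)$ values, every level of the first stage obeys the required bound.

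**Second stage: plane cuts.** Put $y_*=2^{j_*}\asymp L^{1/(n+1)}$. Each remaining set has $O(Ly_*^{n-1})$ points. It consists of a part in the central box spanned by $B_1\times\dots\times B_n$ and at most $2n$ arms, on which $x_a>\max B_a$ or $x_a<\min B_a$.

Split off the arms one at a time, taking the arm as $P'$. Each resulting set lies in a box with $n-1$ sides $O(y_*)$. Bisect the longest side repeatedly until single points remain. This takes $O(\ell)$ levels.

In each split, a hyperplane $x_a=\text{const}$ separates $P'$ from $P''$, and $P'$ has extent $O(y_*)$ in the other coordinates. Hence $N_h\lesssim(1+y_*/h)^{n-1}$. Also $N_h=0$ for $h<1/c_0$, because the points have integer coordinates. So $W(P)\lesssim Ly_*^{n-1}$, and one level contributes at most

$$\max W(P)\cdot\max|P|\cdot\sum|P|\ \lesssim\ L^{n+2}y_*^{2(n-1)}\asymp L^{\,n+4-4/(n+1)} .$$

Now (5) and (8) prove the lemma. ∎

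### C.4. Proof of Theorem 3

We may assume that $r$ is large. Put $\lambda=(n-1)\alpha-n$, and let $L$ be the largest power of two with $L^\lambda\le K$. Lemma C.2 and (2) give

$$T(X)\preceq KL^n\asymp|X|\asymp|M| ,$$

where $|X|\asymp|M|$ follows from the proof of Lemma 2. By Lemmas 2 and C.1,

$$\mathcal R\succeq\frac{K\,L^{3(n-1)}}{KL^n}=L^{2n-3}\asymp K^{(2n-3)/\lambda}=K^{\gamma_n}.\qquad∎$$

Finally, consider the regular lattice $F=\{0,\dots,L-1\}^n$ mentioned in Section 3.2. The last step of Lemma C.1, applied to straight lattice lines, gives $T(G)\gtrsim L^{3(n-1)}$. Repeated bisection of the longest side produces sets of diameter $O(y)$ with $W\lesssim Ly^{n-1}$ and $|P|\lesssim y^n$. So (5) gives $T(X)\preceq KL^n+L^{3n}$. Taking $L\asymp K^{1/(2n)}$ yields $\mathcal R\succeq K^{1-3/(2n)}$.

## References

1. M. Skotniczny, A. Paszyńska, S. Rojas, M. Paszyński, Complexity of direct and iterative solvers on space-time formulations versus time-marching schemes for h-refined grids towards singularities, arXiv:2110.05804.
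2. M. Paszyński, D. Pardo, V. M. Calo, Direct solvers performance on h-adapted grids, Comput. Math. Appl. 70 (2015) 282–295.
3. A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345–363.
4. R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346–358.
5. J. R. Gilbert, R. E. Tarjan, The analysis of a nested dissection algorithm, Numer. Math. 50 (1987) 377–404.
6. A. Agrawal, P. Klein, R. Ravi, Approximating fill in solving sparse linear systems, Technical Report CS-91-19, Brown University, 1991.
7. G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis, Separators for sphere-packings and nearest neighbor graphs, J. ACM 44 (1997) 1–29.
8. N. Robertson, P. Seymour, R. Thomas, Quickly excluding a planar graph, J. Combin. Theory Ser. B 62 (1994) 323–348.
9. R. Hickingbotham, D. R. Wood, Structural properties of graph products, arXiv:2110.00721.
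10. A. Sidiropoulos, K. Singhal, V. Sridhar, Fractal dimension and lower bounds for geometric problems, arXiv:1712.04595.
11. L. J. Dursi, M. Zingale, Efficiency gains from time refinement on AMR meshes and explicit timestepping, arXiv:astro-ph/0310891.
12. J. M. Hyman, When is local time stepping worthwhile? A cost analysis for nested adaptive mesh refinement, arXiv:2610.15143.
13. H. L. Bodlaender, A partial k-arboretum of graphs with bounded treewidth, Theoret. Comput. Sci. 209 (1998) 1–45.
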